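# EXISTENCE OF $L_1$-MEDIANS CHARACTERIZES DUAL SPACES AMONG SEPARABLE BANACH SPACES WITHOUT $\ell_1$

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $E$ be a real separable Banach space. Kemperman proved that if $E$ is a dual space, then every $E$-valued random variable $X$ has an $L_1$-median, that is,
$$\mathrm{Argmin}_{\alpha\in E}\,\mathbb E[\|X-\alpha\|-\|X\|]\neq\emptyset .$$
We prove the converse when $E$ has no subspace isomorphic to $\ell_1$: if every bounded $X$ has an $L_1$-median, then $E$ is linearly isometric to a dual space. Under the same hypothesis, this also holds for Fréchet means and optimal quantizers. For an arbitrary separable $E$ we give a necessary condition, which fails whenever $E$ contains $c_0$. For geometric quantiles we obtain a characterization valid in every separable space: they exist for all laws and all directions if and only if $E$ is a semi-$L$-summand of its bidual. In that case the empirical quantiles converge weakly, with probability 1, whenever the population quantile is unique.

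**AMS 2020 subject classification:** 60B11; 62G05; 46B10; 46B20.

**Key-words and phrases:** $L_1$-median, geometric quantile, dual Banach space, Simons' inequality, optimal quantization.

## 1. Introduction

Consider a random variable $X$ with values in a real separable Banach space $(E,\|.\|)$. An $L_1$-median of $X$, or of its law, is a minimizer over $E$ of
$$\alpha\mapsto \mathbb E[\|X-\alpha\|-\|X\|].$$
More generally, if $u\in E^*$ and $\|u\|<1$, a geometric $u$-quantile (Chaudhuri (1996)) is a minimizer of
$$\alpha\mapsto \mathbb E[\|X-\alpha\|-\|X\|]-\langle \alpha,u\rangle .$$
These functions are convex, Lipschitz and coercive, but in infinite dimension they need not attain their infimum.

Valadier (1984) obtained the existence of $L_1$-medians in reflexive spaces, and Kemperman (1987) in duals of separable spaces. Much of the asymptotic theory rests on these two results. Cadre (2001) works in a separable dual space and shows that a unique $L_1$-median is the weak* limit of the empirical ones. Norm convergence under further geometric assumptions is studied by Chakraborty and Chaudhuri (2014), Romon (2022) and Jaffe (2024). The most general sufficient condition for existence that we know of is that every family of closed balls with the finite intersection property has a common point (see Herrndorf (1983) and Graf et al. (2007)).

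In the opposite direction, there are examples of laws without an $L_1$-median (Graf et al. (2007), Papini (2005)), and every non-reflexive space has *some* equivalent norm for which a finite set has no median (Veselý (1993)). These results do not say what the existence of medians implies about a given norm. For weighted Chebyshev centres, existence translates directly into an intersection property of balls (Veselý (1997)). A median, however, only controls an average of distances. Finite sets do not settle the matter either: in $c_0$ every finitely supported law has a median (Veselý (1997)), while some other laws have none.

We show that the setting of Kemperman and Cadre is forced by the existence of medians, as soon as the separable space $E$ does not contain $\ell_1$. This covers in particular all spaces with separable dual. If every bounded law on such a space has an $L_1$-median, then $E$, with its given norm, is a dual space. For geometric quantiles we find a necessary and sufficient condition in all separable spaces, and we show that existence for all laws already implies weak convergence of the natural estimators when the quantile is unique.

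For medians in spaces containing $\ell_1$ we obtain a necessary condition, but not a characterization. This condition settles the case of Banach lattices and of spaces containing $c_0$. Hyperplanes of $\ell_1$ show that in general it is not sufficient, and that the intersection property above is not necessary.

Section 2 contains the definitions and the three main theorems, which are proved in Section 3. Section 4 treats classical spaces, Fréchet means and quantizers, and the hyperplanes of $\ell_1$.

## 2. Notations, hypotheses and main results

Throughout, $E\neq\{0\}$ is a real **separable** Banach space, viewed as a subspace of $E^{**}$, and $B(x,r)$ is the closed ball of $E$ with centre $x$ and radius $r$. We say that $E$ contains $\ell_1$ (or $c_0$) if it has a subspace isomorphic to that space.

A *law* is a Borel probability measure on $E$. It is *bounded* if it is carried by a ball. We fix an arbitrary law $\gamma$ whose support is $E$, and we let $\mathcal L(\gamma)$ be the set of bounded laws which are absolutely continuous with respect to $\gamma$. For a law $\mu$ and $u\in E^*$, put
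$$\varphi_{\mu,u}(z)=\int(\|x-z\|-\|x\|)\,\mu(dx)-\langle z,u\rangle,\qquad z\in E^{**}.$$
The $u$-quantiles of $\mu$ are the points of $E$ at which $\varphi_{\mu,u}$ equals $\inf_E\varphi_{\mu,u}$. The $L_1$-medians correspond to $u=0$.

**Definition of the approximating sequences**

Let $\|u\|<1$, and let $\mu_n$ be laws converging weakly to a law $\mu$. A sequence $\{\beta_n,n\ge1\}$ in $E$ is called an *approximating sequence* for $(\mu,u)$ if
$$\varphi_{\mu_n,u}(\beta_n)-\inf_E\varphi_{\mu_n,u}\to0 .$$
With probability 1 (w.p. 1), one can take for $\mu_n$ the empirical measures of an independent sample from $\mu$ (Dudley (1989), Theorem 11.4.1). The choice $\mu_n=\mu$ gives the minimizing sequences.

**Definition of the geometric conditions**

For $0\le\theta\le1$, consider the condition

$(I_\theta)$ *for every $z\in E^{**}$ there exists $\alpha\in E$ such that*
$$\|x-\alpha\|+\theta\|z-\alpha\|\le\|x-z\|\quad\text{for all }x\in E .$$

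Condition $(I_0)$ is equivalent to the intersection property of balls mentioned in Section 1 (see Bandyopadhyay and Dutta (2004) or Graf et al. (2007)). It holds if there is a projection of norm one from $E^{**}$ onto $E$, hence in every dual space. In $(I_1)$ the inequality is necessarily an equality, and the condition says that $E$ is a *semi-$L$-summand* of $E^{**}$ in the sense of Lima (1977). We also need an approximate form of $(I_0)$:

$(A)$ *for every $z\in E^{**}$ and $\varepsilon>0$ there exists $\alpha\in E$ such that*
$$\|x-\alpha\|\le(1+\varepsilon)\|x-z\|\quad\text{for all }x\in E .$$

**Theorem 1** *Let $E$ be a separable Banach space which does not contain $\ell_1$. The following are equivalent:*

*i) every law in $\mathcal L(\gamma)$ has an $L_1$-median;*

*ii) every law has an $L_1$-median;*

*iii) $E$ is linearly isometric to the dual of a Banach space.*

**Theorem 2** *Let $E$ be any separable Banach space. If every law in $\mathcal L(\gamma)$ has an $L_1$-median, then $E$ satisfies $(A)$ and does not contain $c_0$.*

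**Theorem 3** *Let $E$ be any separable Banach space and let $0<\theta\le1$. The following are equivalent:*

*i) every law in $\mathcal L(\gamma)$ has a $u$-quantile for every $\|u\|<\theta$;*

*ii) every law has a $u$-quantile for every $\|u\|<\theta$;*

*iii) $E$ satisfies $(I_\theta)$;*

*iv) for every law $\mu$ and every $\|u\|<\theta$, each approximating sequence for $(\mu,u)$ is relatively weakly compact, and its weak cluster points are $u$-quantiles of $\mu$.*

**Remark 1** One may take for $\gamma$ a non-degenerate Gaussian measure. When the geometric conditions fail, the theorems then give a bounded law, with a density with respect to $\gamma$, which has no median or lacks a quantile. Thus non-existence is not caused by atoms or by heavy tails.

**Remark 2** Suppose that $E$ does not contain $\ell_1$. Theorem 1 gives an alternative for the estimation problem. If $E$ is a dual, the empirical medians converge weak* w.p. 1 for every law with a unique median (Cadre (2001), Theorem 1 i)). Otherwise there is a bounded law for which no approximating sequence has even a weak cluster point, since by Lemma 2 below such a point would be a median.

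**Remark 3** The hypothesis on $\ell_1$ cannot be removed from Theorem 1. The space $L_1[0,1]$ satisfies $(I_1)$, so all its laws have medians, but it is not a dual.

**Remark 4** Theorem 1 is in the spirit of James' characterization of reflexivity, and of the description of separable duals by norm-attaining functionals due to Petunin and Plichko (1974). In the latter result a candidate predual is part of the hypothesis. Here none is given, and the functions assumed to attain their infimum involve only the metric of $E$.

## 3. Proofs

Lemmas 1 and 2 are standard. The use of local reflexivity follows Graf et al. (2007), and Lemma 2 adapts Lemmas 1 and 2 i) of Cadre (2001). The main steps are Lemmas 3 and 5. We fix a dense sequence $\{x_i,i\ge1\}$ in $E$.

**Lemma 1** *Let $u\in E^*$.*

*i) For every $z\in E^{**}$ there is a bounded sequence $\{\alpha_k\}$ in $E$ such that $\langle\alpha_k,u\rangle=\langle z,u\rangle$ and $\limsup_k\|x-\alpha_k\|\le\|x-z\|$ for all $x\in E$.*

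*ii) Every bounded sequence in $E$ has a subsequence $\{\alpha_k\}$, with a weak\* cluster point $z\in E^{**}$, such that $\langle\alpha_k,u\rangle\to\langle z,u\rangle$ and, for all $x\in E$, $\lim_k\|x-\alpha_k\|$ exists and is at least $\|x-z\|$.*

**Proof** i) Let $M_k$ be the span of $z,x_1,\dots,x_k$. By the principle of local reflexivity (Johnson et al. (1971)), there is a linear map $T_k:M_k\to E$ of norm at most $1+1/k$ which fixes $M_k\cap E$ and satisfies $\langle T_kz,u\rangle=\langle z,u\rangle$. Put $\alpha_k=T_kz$. Then $\|x_i-\alpha_k\|\le(1+1/k)\|x_i-z\|$ for $i\le k$, and we conclude by density.

ii) By a diagonal argument, choose the subsequence so that $\langle\alpha_k,u\rangle$ and all the $\|x_i-\alpha_k\|$ converge. Then $\|x-\alpha_k\|$ converges for all $x\in E$. Any weak* cluster point $z$ is suitable, because the norm of $E^{**}$ is weak* lower semicontinuous. □

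**Lemma 2** *Let $\|u\|<1$, let $\{\beta_n\}$ be an approximating sequence for $(\mu,u)$, and write $\varphi=\varphi_{\mu,u}$. Then $\{\beta_n\}$ is bounded, $\varphi(\beta_n)\to\inf_E\varphi$, and every weak cluster point of $\{\beta_n\}$ is a $u$-quantile of $\mu$. Moreover, every subsequence has a weak\* cluster point $z\in E^{**}$ with $\varphi(z)\le\inf_E\varphi$.*

**Proof** Write $\varphi_n=\varphi_{\mu_n,u}$ and $\delta=(1-\|u\|)/4$. By tightness there is $r$ such that $\mu_n(\|x\|>r)\le\delta$ for all $n$. The quantity $\|x-\alpha\|-\|x\|$ is always at least $-\|\alpha\|$, and it is at least $\|\alpha\|-2r$ if $\|x\|\le r$. Hence
$$\varphi_n(\alpha)\ge(1-2\delta-\|u\|)\|\alpha\|-2r=2\delta\|\alpha\|-2r .$$
Since $\varphi_n(0)=0$, the infima are finite and $\{\beta_n\}$ is bounded.

The function $x\mapsto\|x-\alpha\|-\|x\|$ is 2-Lipschitz and bounded by $\|\alpha\|$. Weak convergence implies convergence in the bounded Lipschitz metric (Dudley (1989), Theorem 11.3.3), so $\varphi_n\to\varphi$ uniformly on bounded sets. Thus, for all $\alpha\in E$,
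$$\limsup_n\varphi(\beta_n)=\limsup_n\varphi_n(\beta_n)\le\lim_n\varphi_n(\alpha)=\varphi(\alpha).$$
The sublevel sets of $\varphi$ in $E$ are closed and convex, hence weakly closed. This gives the assertion on weak cluster points. The last assertion follows from Lemma 1 ii) and dominated convergence. □

The next lemma passes from averages of distances to individual distances. It uses the following inequality, whose role in theorems of James type is well known (see Godefroy (1987)).

*Simons' inequality* (Simons (1972)). *Let $\{g_n\}$ be a uniformly bounded sequence of real functions on a set $D$. Assume that $\sum_n\lambda_ng_n$ attains its infimum on $D$ whenever $\lambda_n\ge0$ and $\sum_n\lambda_n=1$. Then*
$$\inf_{\alpha\in D}\liminf_n g_n(\alpha)\le\sup\{\inf_Dg:\ g\in\mathrm{conv}\{g_n,n\ge1\}\}.$$

**Lemma 3** *Let $p\ge1$ and $0\le\theta<1$. Assume that, for all $\nu\in\mathcal L(\gamma)$ and $\|u\|\le\theta$, the function $\alpha\mapsto\int\|x-\alpha\|^p\nu(dx)-\langle\alpha,u\rangle$ attains its infimum on $E$. Then for all $z\in E^{**}$, $R>0$ and $\varepsilon>0$, there exists $\alpha\in E$ such that*
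$$\|x-\alpha\|^p+\theta\|z-\alpha\|\le\|x-z\|^p+\varepsilon\quad\text{for all }x\in B(0,R).\qquad(1)$$
*Moreover, $E$ satisfies $(A)$.*

**Proof** Let $G$ be the set of all functions on $E$ of the form
$$g(\alpha)=\int(\|x-\alpha\|^p-\|x-z\|^p)\,\nu(dx)+\langle z-\alpha,u\rangle,$$
where $\nu\in\mathcal L(\gamma)$ is carried by $B(0,R)$ and $\|u\|\le\theta$. These functions are convex. On each bounded set they are uniformly bounded and have a common Lipschitz constant. The set $G$ is stable under countable convex combinations.

Every non-empty relatively open subset of $B(0,R)$ has positive $\gamma$-measure. Taking for $\nu$ the normalized restrictions of $\gamma$ to such sets, we get
$$S(\alpha):=\sup_{g\in G}g(\alpha)=\sup_{x\in B(0,R)}(\|x-\alpha\|^p-\|x-z\|^p)+\theta\|z-\alpha\| .$$
We must therefore find $\alpha$ with $S(\alpha)\le\varepsilon$.

Choose $M>R$ such that $(t-R)^p-\theta t>R^p$ for all $t\ge M$, and put $D=B(0,M)$. For $g\in G$ and $\|\alpha\|\ge M$ we have $g(\alpha)>g(0)$. So, by assumption, each $g\in G$ attains its infimum over $E$ at a point of $D$. By Lemma 1 i) and Fatou's lemma,
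$$\min_Dg=\inf_Eg\le0\quad\text{for all }g\in G.\qquad(2)$$

Suppose that $S>\varepsilon$ on $D$. Let $K_n$ be the convex hull of the first $n$ terms of a dense sequence in $D$. It is compact and convex. The map $(\alpha,g)\mapsto g(\alpha)$ is convex and continuous in $\alpha$, and affine in $g$. The minimax theorem (Fan (1953)) gives
$$\sup_{g\in G}\min_{K_n}g=\min_{K_n}S>\varepsilon .$$
Hence there is $g_n\in G$ with $g_n\ge\varepsilon$ on $K_n$. The sets $K_n$ increase, their union is dense in $D$, and the $g_n$ have a common Lipschitz constant on $D$. It follows that $\liminf_ng_n(\alpha)\ge\varepsilon$ for every $\alpha\in D$. All countable convex combinations of the $g_n$ belong to $G$, so Simons' inequality applies. Together with (2) it gives $\varepsilon\le0$, a contradiction. This proves (1).

To prove $(A)$, we may assume that $z\notin E$ and $\varepsilon\le1$. Let $d=\mathrm{dist}(z,E)>0$ and $R=(1+3/\varepsilon)\|z\|$. Applying (1) with $(\varepsilon d)^p$ in place of $\varepsilon$, we obtain $\alpha\in E$ such that
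$$\|x-\alpha\|\le\|x-z\|+\varepsilon d\le(1+\varepsilon)\|x-z\|,\qquad x\in B(0,R).$$
The choice $x=0$ shows that $\|\alpha\|\le2\|z\|$. If $\|x\|>R$, then $\|z-\alpha\|\le3\|z\|\le\varepsilon\|x-z\|$, and the required inequality follows from the triangle inequality. □

It remains to remove the error term. For a given $\theta\in[0,1]$ and $w,z\in E^{**}$, write $w\preceq_\theta z$ if
$$\|x-w\|+\theta\|z-w\|\le\|x-z\|\quad\text{for all }x\in E.$$
This relation is reflexive and, by the triangle inequality, transitive. Condition $(I_\theta)$ says that for every $z$ there is $\alpha\in E$ with $\alpha\preceq_\theta z$. Call $w$ *$\theta$-minimal* if $w'\preceq_\theta w$ implies $\|x-w'\|=\|x-w\|$ for all $x\in E$.

**Lemma 4** *For every $z\in E^{**}$ there is a $\theta$-minimal $w$ with $w\preceq_\theta z$.*

**Proof** The set $C=\{w:w\preceq_\theta z\}$ is non-empty, weak* closed, and bounded by $\|z\|$. Hence it is weak* compact. On $C$, the function
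$$\Psi(w)=\sum_{i\ge1}2^{-i}(\|x_i-w\|-\|x_i\|)$$
is a uniformly convergent series of weak* lower semicontinuous functions. It therefore has a minimizer $w\in C$. If $w'\preceq_\theta w$, then $w'\in C$ and each term of $\Psi(w')$ is at most the corresponding term of $\Psi(w)$. So all these terms are equal, and we conclude by density. □

**Lemma 5** *If $E$ satisfies $(A)$ but not $(I_0)$, then $E$ contains $\ell_1$.*

**Proof** Applying Lemma 4 to a point $z$ at which $(I_0)$ fails, we get a $0$-minimal $w\in E^{**}\setminus E$. Let $d=\mathrm{dist}(w,E)>0$. By $(A)$ and homogeneity, there are $b_n\in E$ such that
$$\|x+tb_n\|\le(1+1/n)\|x+tw\|,\qquad x\in E,\ t\in\mathbb R.\qquad(3)$$

We first show that $\|x-b_n\|\to\|x-w\|$ for every $x\in E$. If not, then by (3) there are $x_0\in E$, $\eta>0$ and a subsequence along which $\|x_0-b_n\|\le\|x_0-w\|-\eta$. Let $w'$ be a weak* cluster point of this subsequence. Then $w'\preceq_0w$ by (3), while $\|x_0-w'\|\le\|x_0-w\|-\eta$. This contradicts the minimality of $w$.

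Thus the seminorms $x+tw\mapsto\|x+tb_n\|$ converge pointwise to the norm on $E\oplus\mathbb Rw$. They are 2-Lipschitz by (3), so the convergence is uniform on the unit sphere of each finite-dimensional subspace. Put $c_k=1+2^{-k}$. We can then extract inductively a subsequence $\{a_k\}$ of $\{b_n\}$ such that, for all $t\in\mathbb R$,
$$\|x+ta_k\|\le c_k\|x+tw\|\quad\text{for all }x\in E,\qquad(4)$$
$$\|x+tw\|\le c_k\|x+ta_k\|\quad\text{for all }x\in\mathrm{span}(a_1,\dots,a_{k-1}).\qquad(5)$$
Let $C=\prod_kc_k^2<\infty$. We claim that every finitely supported real sequence $(t_k)$ with $\sum_kt_k=0$ satisfies
$$C\,\Big\|\sum_kt_ka_k\Big\|\ge\frac d2\sum_k|t_k|.\qquad(6)$$

We may assume that $T=\frac12\sum_k|t_k|>0$. The positive coefficients add up to $T$ and the negative ones to $-T$. We modify the coefficients by the following step. Let $m$ be the largest index with $t_m\neq0$, and put $x=\sum_{k<m}t_ka_k$. If some $j<m$ satisfies $t_jt_m>0$, take the largest such $j$, replace $t_j$ by $t_j+t_m$, and replace $t_m$ by $0$. The vector $x+t_ma_m$ becomes $x+t_ma_j$, and by (4) and (5),
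$$\|x+t_ma_j\|\le c_j\|x+t_mw\|\le c_jc_m\|x+t_ma_m\|.\qquad(7)$$
The step preserves the sum of the positive coefficients and the sum of the negative ones, and it reduces the number of non-zero coefficients. Repeat it as long as possible.

An index plays the role of $m$ at most once. It also plays the role of $j$ at most once, because afterwards no larger index carries a coefficient of the same sign. When the process stops, the last non-zero coefficient $t_m$ is the only one of its sign, so $|t_m|=T$. By (5), the final vector $x+t_ma_m$ satisfies
$$c_m\|x+t_ma_m\|\ge\|x+t_mw\|\ge dT .$$
Combine this with the successive inequalities (7). Each $c_k$ occurs at most twice, and (6) follows.

The vectors $y_i=a_{2i}-a_{2i-1}$ are bounded, and (6) gives $\|\sum_is_iy_i\|\ge(d/C)\sum_i|s_i|$ for all finitely supported $(s_i)$. Their closed span is therefore isomorphic to $\ell_1$. □

Assertion i) below is known (Godefroy and Kalton (1989)). We recall the category argument, since it also gives ii).

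**Lemma 6** *Assume that $E$ does not contain $\ell_1$.*

*i) If $E$ satisfies $(I_0)$, then $E$ is linearly isometric to a dual space.*

*ii) If $E$ satisfies $(I_\theta)$ for some $\theta>0$, then $E$ is reflexive.*

**Proof** Let $K$ be the unit ball of $E^*$, which is compact and metrizable for the weak* topology. Since $E$ is separable and does not contain $\ell_1$, we have two classical facts. First, every element of $E^{**}$ is of the first Baire class on $K$ (Odell and Rosenthal (1975)), so its points of continuity form a comeager subset of $K$. Second, every point in the weak* closure of a bounded subset of $E^{**}$ is the weak* limit of a sequence from that subset (Bourgain et al. (1978)).

Let $N$ be the set of all $w\in E^{**}$ which vanish on a comeager subset of $K$. It is a linear subspace, and it is weak* sequentially closed. By the second fact and the Krein–Šmulian theorem, $N$ is weak* closed. Hence $E^{**}/N$ is isometric to the dual of $N_\perp\subset E^*$. Comeager sets are dense in $K$, so for $x\in E$ and $w\in N$,
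$$\|x-w\|\ge\sup\{\langle x,f\rangle:\ f\in K,\ \langle w,f\rangle=0\}=\|x\|.$$
The natural map $E\to E^{**}/N$ is therefore isometric.

Now assume $(I_\theta)$ with $\theta\ge0$. Let $z\in E^{**}\setminus E$, let $\alpha$ be given by $(I_\theta)$, and put $w=z-\alpha$. By translation and homogeneity,
$$\|x\|+\theta|t|\,\|w\|\le\|x+tw\|,\qquad x\in E,\ t\in\mathbb R.$$
Let $f\in K$ be a point of continuity of $w$, and let $|s|\le\theta\|w\|$. The functional $x+tw\mapsto\langle x,f\rangle+ts$ has norm at most one on $E\oplus\mathbb Rw$. By the theorems of Hahn–Banach and Goldstine, there is a net $(f_i)$ in $K$ which converges weak* to $f$ and satisfies $\langle w,f_i\rangle\to s$. Hence $\langle w,f\rangle=s$.

If $\theta>0$, this holds for several values of $s$, which is absurd. So $E^{**}=E$, which is ii). If $\theta=0$, it shows that $w\in N$. The map $E\to E^{**}/N$ is then onto, which gives i). □

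**Proof of Theorem 2** Lemma 3, with $p=1$ and $\theta=0$, gives $(A)$. Suppose that $E$ contains $c_0$. By the distortion theorem of James (1964), there are $e_n\in E$ such that, for all finitely supported $(t_n)$,
$$\tfrac34\max_n|t_n|\le\Big\|\sum_nt_ne_n\Big\|\le\max_n|t_n|.$$
For $\sigma\in\{-1,1\}^{\mathbb N}$, let $z_\sigma\in E^{**}$ be a weak* cluster point of the partial sums of $\sum_k\sigma_ke_k$. Then $\|2\sigma_ne_n-z_\sigma\|\le1$ for all $n$. By $(A)$ there is $\alpha_\sigma\in E$ with $\|2\sigma_ne_n-\alpha_\sigma\|\le5/4$ for all $n$. If $\sigma_n\ne\sigma'_n$ for some $n$, then
$$\|\alpha_\sigma-\alpha_{\sigma'}\|\ge4\|e_n\|-\tfrac52\ge\tfrac12 .$$
So $E$ has an uncountable separated subset, which contradicts separability. □

**Proof of Theorem 1** The implication iii) ⇒ ii) is Kemperman's theorem, since a predual of a separable space is separable. The implication ii) ⇒ i) is trivial. Assume i). Then $E$ satisfies $(A)$ by Theorem 2, hence $(I_0)$ by Lemma 5, hence iii) by Lemma 6 i). □

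**Proof of Theorem 3** Clearly ii) ⇒ i), and iv) ⇒ ii) follows by taking a minimizing sequence.

i) ⇒ iii). By Lemma 4, it suffices to show that every $\theta$-minimal $w$ belongs to $E$. Apply Lemma 3 to $w$, with $p=1$, $R=k$, $\varepsilon=1/k$, and $\theta(1-1/k)$ in place of $\theta$. We get points $\alpha_k\in E$ with $\|\alpha_k\|\le\|w\|+1$ and
$$\limsup_k\big(\|x-\alpha_k\|+\theta\|w-\alpha_k\|\big)\le\|x-w\|\quad\text{for all }x\in E.$$
Let $w'$ be a weak* cluster point of $\{\alpha_k\}$. By lower semicontinuity, $w'\preceq_\theta w$. Taking $x=0$ above, we also have
$$\|w'\|\le\limsup_k\|\alpha_k\|\le\|w\|-\theta\,\mathrm{dist}(w,E).$$
But $\|w'\|=\|w\|$ by minimality. Since $\theta>0$, it follows that $w\in E$.

iii) ⇒ iv). The argument is similar to the one used for Chebyshev centres by Bader et al. (2012). Let $\{\beta_n\}$ be an approximating sequence for $(\mu,u)$, and write $\varphi=\varphi_{\mu,u}$. By Lemma 2, each subsequence has a weak* cluster point $z\in E^{**}$ with $\varphi(z)\le\inf_E\varphi$. Integrating the inequality in $(I_\theta)$ gives $\alpha\in E$ such that
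$$\inf_E\varphi\le\varphi(\alpha)\le\varphi(z)-(\theta-\|u\|)\|z-\alpha\|.$$
Hence $z=\alpha\in E$, and each subsequence of $\{\beta_n\}$ has a weak cluster point in $E$. By the Eberlein–Šmulian theorem, $\{\beta_n\}$ is relatively weakly compact. Its weak cluster points are $u$-quantiles by Lemma 2. □

## 4. Applications

### 4.1 The case of classical spaces

**Corollary 1** *Let $E$ be a separable Banach space.*

*i) If $E$ is $c_0$, $C[0,1]$ or the space of compact operators on $\ell_2$, endowed with any equivalent norm, then some law in $\mathcal L(\gamma)$ has no $L_1$-median.*

*ii) If $E$ is a Banach lattice, then every law has an $L_1$-median if and only if $E$ does not contain $c_0$.*

*iii) If the norm of $E$ is Fréchet differentiable away from $0$, then every law has an $L_1$-median if and only if $E$ is reflexive.*

*iv) If $E$ is not reflexive and does not contain $\ell_1$, then for every $\theta\in(0,1]$ there are $\|u\|<\theta$ and a law in $\mathcal L(\gamma)$ without a $u$-quantile.*

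**Proof** i) These spaces contain $c_0$, so Theorem 2 applies.

ii) Necessity is Theorem 2. Conversely, a Banach lattice which does not contain $c_0$ is the range of a projection $P$ of norm one on its bidual (Lindenstrauss and Tzafriri (1979), Theorem 1.c.4). If $z$ is given by Lemma 2 with $u=0$, then $\varphi(Pz)\le\varphi(z)\le\inf_E\varphi$, so $Pz$ is a median.

iii) A separable space with a Fréchet differentiable norm has a separable dual, and a dual space whose dual norm is Fréchet differentiable is reflexive (Deville et al. (1993), Chapter II). By the first fact, $E$ does not contain $\ell_1$. Theorem 1 and the second fact then give the result.

iv) This follows from Theorem 3 and Lemma 6 ii). □

Assertion iii) is a converse to Valadier's theorem for Fréchet differentiable norms. Assertion iv) shows that Kemperman's theorem does not extend to quantiles, even for small $u$. James' space, with a dual norm, is a counterexample.

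On the positive side, $E$ is called *$L$-embedded* if there is a projection $P$ from $E^{**}$ onto $E$ with $\|z\|=\|Pz\|+\|z-Pz\|$ for all $z$. Examples are the $L_1$-spaces, the Hardy space $H^1$, the trace class and all preduals of von Neumann algebras (Harmand et al. (1993), Chapter IV). Complex spaces are regarded here as real ones.

**Corollary 2** *Let $E$ be separable and $L$-embedded. Then every law $\mu$ has a $u$-quantile for every $u\in E^*$ with $\|u\|<1$. If this quantile is unique, then w.p. 1 every sequence of empirical $u$-quantiles of an independent sample from $\mu$ converges to it in the weak topology.*

**Proof** Condition $(I_1)$ holds with $\alpha=Pz$, and we apply Theorem 3. □

No predual is needed here. When there is one, $u$ need not belong to it, and the convergence is weak rather than only weak*.

### 4.2 The case of Fréchet means and optimal quantizers

Let $k\ge1$ and $p\ge1$. An optimal $k$-quantizer of order $p$ for a bounded law $\mu$ is a minimizer of $\int\mathrm{dist}(x,Q)^p\mu(dx)$ among the non-empty sets $Q\subset E$ with at most $k$ points. For $k=1$ one obtains the Fréchet $p$-means, and for $p=2$ the $k$-means. Existence in dual spaces is known (see Graf et al. (2007)).

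**Corollary 3** *Let $E$ be a separable Banach space which does not contain $\ell_1$, and fix $k\ge1$ and $p\ge1$. Then every bounded law has an optimal $k$-quantizer of order $p$ if and only if $E$ is linearly isometric to a dual space.*

**Proof** Only necessity needs a proof. Let $\nu$ be a law carried by $B(0,R)$ with $R>0$, and put
$$m=\inf_{\alpha\in E}\int\|x-\alpha\|^p\nu(dx)\le R^p .$$
Take a unit vector $e$, put $y_j=10jRe$ for $1\le j\le k-1$, and let $Q$ be an optimal quantizer for $k^{-1}(\nu+\sum_j\delta_{y_j})$. Comparing $Q$ with the sets $\{\alpha,y_1,\dots,y_{k-1}\}$, we find
$$\int\mathrm{dist}(x,Q)^p\nu(dx)+\sum_j\mathrm{dist}(y_j,Q)^p\le m\le R^p .$$
So $Q$ meets each of the $k$ disjoint balls $B(0,2R),B(y_1,R),\dots,B(y_{k-1},R)$, and consists of one point in each. Its point $\alpha\in B(0,2R)$ is the nearest one to every $x\in B(0,R)$. Hence $\int\|x-\alpha\|^p\nu(dx)\le m$.

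The hypothesis of Lemma 3 therefore holds with $\theta=0$, so $E$ satisfies $(A)$. Lemmas 5 and 6 i) complete the proof. □

### 4.3 The case of hyperplanes of $\ell_1$

For $f=(f_n)\in\ell_\infty\setminus\{0\}$, write $f(x)=\sum_nf_nx_n$ and $H=\{x\in\ell_1:f(x)=0\}$. In this section $x_n$ denotes the $n$-th coordinate of $x$. The first family below shows that, in spaces containing $\ell_1$, condition $(A)$ is not sufficient for the existence of medians and $(I_0)$ is not necessary. The second shows that the conditions of Theorem 3 are distinct for distinct values of $\theta$.

**Proposition 1** *i) Assume that $0<f_n<1$ and $f_n\to1$. Then $H$ satisfies $(A)$ but not $(I_0)$. Every law on $H$ has an $L_1$-median in $H$ if and only if*
$$\sum_n(1-f_n)\le2 .$$

*ii) Assume that $f=(1,\lambda,\lambda,\dots)$ with $0\le\lambda\le1$. Then $H$ satisfies $(I_\theta)$ if and only if $(1+\theta)(1+\lambda)\le2$.*

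**Proof** Let $\{e_n\}$ be the unit vector basis. Each $z\in\ell_1^{**}$ can be written $z=y+s$, where $y\in\ell_1$ and $s$ vanishes on $c_0$. We then have $\|x-z\|=\|x-y\|+\|s\|$ for all $x\in\ell_1$. The space $H^{**}$ consists of those $z$ for which $f(y)+\langle s,f\rangle=0$.

i) Put $v_n=e_n/f_n$, so that $f(v_n)=1$ and $\|v_n\|\to1$. If $z=y+s\in H^{**}$, then $|f(y)|\le\|s\|$. The point $\alpha=y-f(y)v_n$ lies in $H$ and satisfies $\|x-\alpha\|\le\|x-z\|/f_n$ for all $x\in H$. This gives $(A)$.

Next let $s$ be a weak* cluster point of $\{v_n\}$, so that $\|s\|\le1$ and $z=s-v_1\in H^{**}$. Suppose that $\alpha\in H$ satisfies $(I_0)$ for this $z$, and put $a=\alpha+v_1$. Taking $x=v_n-v_1$ gives $\|v_n-a\|\le\|v_n\|+1$. Since $\|v_n-a\|-\|v_n\|\to\|a\|$, we get $\|a\|\le1$. This contradicts $1=f(a)<\|a\|$, so $(I_0)$ fails.

Assume that $\sum_n(1-f_n)\le2$. Let $\mu$ be a law on $H$, and define $\varphi=\varphi_{\mu,0}$ on $\ell_1^{**}$ by the usual formula. Lemma 2 gives $z=y+s\in H^{**}$ with
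$$\varphi(y)+|f(y)|\le\varphi(z)\le\inf_H\varphi.\qquad(8)$$
If $f(y)=0$, then $y$ is a median. Otherwise, after a reflection through $0$ if necessary, we have $f(y)=-c$ with $c>0$. The points $\alpha_n=y+cv_n$ belong to $H$. From the identity $|a-t|-|a|=t-2\min(a^+,t)$, valid for real $a$ and $t\ge0$, we get
$$f_n\big(\|x-\alpha_n\|-\|x-y\|-c\big)=c(1-f_n)-2\min\big(f_n(x_n-y_n)^+,c\big).$$
For $x\in H$ we have $\sum_nf_n(x_n-y_n)=c$, and therefore $\sum_n\min(f_n(x_n-y_n)^+,c)\ge c$. Integrating and summing over $n$, we obtain by monotone convergence
$$\sum_nf_n\big(\varphi(\alpha_n)-\varphi(y)-c\big)\le c\Big(\sum_n(1-f_n)-2\Big)\le0,$$
where the left-hand side may be $-\infty$. Some term of the left-hand series is thus non-positive. By (8), the corresponding $\alpha_n$ is a median.

Assume now that $\sigma=\sum_{n\le N}(1-f_n)>2$ for some $N$. Put $p_n=(1-f_n)/\sigma$ for $n\le N$ and $p_n=0$ for $n>N$, so that $1-2p_n>f_n$ for all $n$. Let $\mu=\sum_np_n\delta_{v_n}$, which is carried by $H+v_1$. For every $a\in H+v_1$,
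$$\varphi_{\mu,0}(a)\ge\sum_np_n(\|a\|-2|a_n|)=\sum_n(1-2p_n)|a_n|>\sum_nf_n|a_n|\ge1 .$$
On the other hand, $\varphi_{\mu,0}(v_m)\le\|v_m\|\to1$. The infimum over $H+v_1$ is therefore not attained, and the translate of $\mu$ by $-v_1$ has no median in $H$.

ii) If $z=y+s\in H^{**}$, then $|f(y)|\le\lambda\|s\|$. The point $\alpha=y-f(y)e_1\in H$ satisfies
$$\|x-\alpha\|+\theta\|z-\alpha\|\le\|x-y\|+\big(\lambda+\theta(1+\lambda)\big)\|s\|,$$
which gives $(I_\theta)$ when $(1+\theta)(1+\lambda)\le2$.

Conversely, let $s$ be a weak* cluster point of $\{e_n\}$. It vanishes on $c_0$ and has norm one. Let $\alpha$ be given by $(I_\theta)$ for $z=s-\lambda e_1\in H^{**}$, and put $a=\alpha+\lambda e_1$. Then $\|a\|\ge f(a)=\lambda$. Taking $x=e_n-\lambda e_1$ with $n\ge2$ gives $\|e_n-a\|+\theta(1+\|a\|)\le2$. Letting $n\to\infty$, we obtain $(1+\theta)(1+\lambda)\le(1+\theta)(1+\|a\|)\le2$. □
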